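# Sharp Sampling Constants for Phase Retrieval in a Union of Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study alternating minimization for recovering a real signal from $m$ Gaussian amplitude measurements, when the signal lies in one of $R$ known $d$-dimensional subspaces. Asif and Hegde gave a local linear convergence guarantee for $m>C(d+\log R)$, with $C$ unspecified. We replace this by an explicit condition, valid for every union of subspaces, whose constants are optimal when either term dominates. For $\ln R=o(m)$ the threshold is $m=2d$. For $d=o(m)$ it is
$$m=\frac{2}{\ln 2-1/3}\,\ln R\approx 5.558\ln R .$$
In general $m\ge 5d+5.56\ln R$ suffices. Under our condition, every start in a ball of constant radius leads to exact recovery in $O(\ln\ln m)$ iterations, without resampling. Below the thresholds we construct unions with spurious fixed points at vanishing distance from the signal.

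**Index Terms:** alternating minimization, union of subspaces, sharp thresholds, positivity principle.

## 1. Introduction

In phase retrieval, a signal must be reconstructed from the magnitudes of linear measurements. We study the real noiseless model
$$y=|Ax^*|,\tag{1}$$
where $A\in\mathbb R^{m\times n}$ has independent $\mathcal N(0,1)$ entries. The signal $x^*\neq0$ is fixed and lies in a known set
$$\mathcal M=V_1\cup\dots\cup V_R,$$
where $V_r$ has an orthonormal basis $U_r\in\mathbb R^{n\times d}$. Nothing is assumed about the relative position of the subspaces. Errors are measured by $\operatorname{dist}(x,x^*)=\min_\pm\|x\pm x^*\|$.

Asif and Hegde [1] proposed to alternate between estimating the missing signs and solving least squares over $\mathcal M$. Their main theorem states that this iteration contracts near $x^*$ when $m>C(d+\log R)$. We ask how many measurements the same iteration actually needs.

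Our answer consists of two explicit curves, $B$ and $B_+$. Theorem 1 proves local convergence for every $\mathcal M$ when $2\ln R/m$ is below $B(d/m)$. Theorem 2 shows that local convergence fails for some $\mathcal M$ when $2\ln R/m$ is above $B_+(d/m)$. The curves meet at both ends, which has the following consequences.

- If $d=o(m)$, the worst-case threshold is exactly $m=c_*\ln R$, with $c_*=2/(\ln2-1/3)$.
- If $\ln R=o(m)$, it is exactly $m=2d$.
- In all regimes, $m\ge5d+5.56\ln R$ is sufficient.

When $d$ and $\ln R$ are both proportional to $m$, we do not determine the exact threshold. Section 5 evaluates the remaining gap. As in [1], the guarantee assumes a good initial point.

## 2. Background

Alternating methods go back to Gerchberg and Saxton [2]. For unstructured signals, convergence from a spectral initial point was proved with resampling in [3] and without it in [4]. Superlinear convergence [5] and sharp error recursions [6] are known when each iteration uses fresh data.

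For structured signals, local guarantees of optimal order are known for projected gradient methods [7] and for sparse alternating minimization [8]. Hard thresholding pursuit terminates exactly after a logarithmic number of steps [9]. Initialization under sparse and generative priors is studied in [10]. These results use sufficiently large constants in the sample size. To our knowledge, no sharp constant was known for the iteration over an arbitrary union of subspaces.

The analyses in [1, 8] regard incorrect signs as additive noise, and we keep this viewpoint. They control the least-squares step through restricted isometry, which loses constant factors. We instead bound the fraction of the noise that least squares fits. This is a version of the degrees of freedom, which for nonconvex models can greatly exceed the dimension [11].

Our bound uses the fact that the selected subspace beats every competitor, and not only the true subspace. We exploit this through Gaussian integration by parts and Talagrand's positivity principle from spin glass theory, in the form proved by Panchenko [12]. The other ingredient is a density computation of Kac–Rice type. The counterexample is modeled on Derrida's random energy model [13].

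## 3. Algorithm

We use the refinement procedure of [1] without change.

- *Initialization.* We are given $x^0\in\mathcal M$ with $\operatorname{dist}(x^0,x^*)\le\delta\|x^*\|$. It may depend on $A$ and $y$ in any way.
- *Refinement.* For $t=0,1,2,\dots$, compute
$$\mathbf p^{t}=\operatorname{sign}(Ax^t),\qquad x^{t+1}=\arg\min_{x\in\mathcal M}\|\mathbf p^t\circ y-Ax\|.\tag{2}$$

We set $\operatorname{sign}(0)=1$ and break ties between subspaces by the smallest index.

## 4. Analysis

Write $a=1-\alpha$ and $k=1-2\alpha$. For $0\le\alpha\le1/2$, define
$$B(\alpha)=\max_{0<s\le1}\Big\{\ln(2a)+2\alpha\ln s+2as(1-s)+\tfrac12(1-s)^2-k\Big\},\tag{3}$$
$$B_+(\alpha)=\ln(2a)-\alpha\ln(1+2k)-\frac{k^2}{1+2k}.$$
The expression in (3) is concave in $s$. Its maximizer is the positive root of $(1+2k)s^2-ks-2\alpha=0$, which lies in $[1/3,1)$ for $\alpha<1/2$. At this root,
$$4as(1-s)+(1-s)^2=k(1+s),\qquad B(\alpha)=\ln(2a)+2\alpha\ln s-\tfrac k2(1-s).\tag{4}$$
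Both curves are continuous, equal $\ln2-1/3$ at $\alpha=0$, and vanish at $\alpha=1/2$. Taking $s=1/(2a)$ in (3) gives
$$B(\alpha)\ge k\Big(\ln(1+k)-\frac k{1+k}\Big)+\frac{k^2}{2(1+k)^2}>0\qquad(\alpha<1/2).$$

Besides Gaussian concentration, we use two standard facts. Let $K(u,t)=u\ln\frac ut+(1-u)\ln\frac{1-u}{1-t}$.

**(F1)** [14] Project a unit vector onto a uniformly random $\ell$-dimensional subspace of $\mathbb R^m$. For $t\ge\ell/m$, the squared length is at least $t$ with probability at most $\exp(-\frac m2K(\ell/m,t))$. The same bound holds for the lower tail when $t\le\ell/m$.

**(F2)** Let $\ell\le(1-c)m$ and $\ln R\le m$. There is $\kappa=\kappa(c)\in(0,1)$ such that any $R$ matrices of size $m\times\ell$, each with independent $\mathcal N(0,1/m)$ entries, have all singular values in $[\kappa,1/\kappa]$ with probability at least $1-\exp(-m)$.

To see (F2), note that the norm of one matrix exceeds $L\ge 2$ with probability at most $\exp(-m(L-2)^2/2)$. Outside that event, a $\kappa/L$-net bounds the probability of a singular value below $\kappa$ by $(3L/\kappa)^\ell(4\kappa)^m$.

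### 4.1. Analysis of Descent

Normalize $\|x^*\|=1$ and label the subspaces so that $x^*\in V_1$. Put
$$G=A/\sqrt m,\qquad z=Gx^*,\qquad W_r=V_r+\mathbb Rx^*.$$
Then $V_r-x^*=b_r+V_r$, with $b_r\in W_r\cap V_r^\perp$ and $b_1=0$. For $e\in\mathbb R^m$, let
$$h_r(e)=\arg\min_{h\in b_r+V_r}\|e-Gh\|,\qquad q_r(e)=e-Gh_r(e),\qquad D(e)=\min_r\|q_r(e)\|.$$
Write $h(e)$ for $h_r(e)$ at the selected index. The function $D$ is 1-Lipschitz and $D(e)\le\|e\|$. In particular, $\|Gh(e)\|\le2\|e\|$.

Let $z_S$ denote $z$ with the coordinates outside $S$ set to zero, and let $e_S=-2z_S$. If $S_t$ is the set of incorrect signs in $\mathbf p^t$, then (2) reads
$$x^{t+1}-x^*=h(e^t),\qquad e^t=e_{S_t}.$$
An incorrect sign moves the target from $z_i$ to $-z_i$. It should therefore be corrected when least squares fits less than half of this displacement.

**Theorem 1.** *For every $\varepsilon>0$ and $\rho\in(0,1)$ there are $\delta,c,C>0$ with the following property. Suppose that*
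$$2d\le m,\qquad \frac{2\ln R}{m}\le B(d/m)-\varepsilon .\tag{5}$$
*Fix any $n$, any $\mathcal M$, and any nonzero $x^*\in\mathcal M$. Each statement below holds simultaneously for all $x^0\in\mathcal M$ with $\operatorname{dist}(x^0,x^*)\le\delta\|x^*\|$.*

1. *With probability at least $1-C\exp(-cm)$, we have $\operatorname{dist}(x^1,x^*)\le C\operatorname{dist}(x^0,x^*)$ and*
$$\operatorname{dist}(x^{t+1},x^*)\le\rho\operatorname{dist}(x^t,x^*)\qquad\text{for all }t\ge1.$$
2. *With probability at least $1-C/m$, we have $x^t=\pm x^*$ for all $t\ge C\ln\ln m$.*

**Proof.** It suffices to treat large $m$ along sequences of instances with
$$d/m\to\alpha<1/2,\qquad\limsup 2\ln R/m<B(\alpha).\tag{H}$$
Indeed, counterexamples with $C=j$ and $c=\delta=1/j$ would have $m\to\infty$ as $j\to\infty$, and a subsequence would satisfy (H). We treat starts near $x^*$; the same argument applies to $-x^*$.

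Let $\mathcal E$ be the event that $\kappa\|h\|\le\|Gh\|\le\|h\|/\kappa$ on every $W_r$. By (F2), it has probability at least $1-\exp(-m)$. Put $h^t=x^t-x^*$. An incorrect sign at $i$ requires $|z_i|\le|(Gh^t)_i|$, so
$$\|e^t\|\le2\|Gh^t\|,\qquad\|Gh^{t+1}\|\le2\|e^t\|.\tag{6}$$
We need three uniform estimates. The integer $\ell_0$ appearing in them is chosen at the end.

*Less than half of a sparse error is fitted.* Take $\sigma$ from Lemma 1 below. Consider the vectors $e$ with at most $\theta m$ nonzero entries and $\exp(-m)\le\|e\|\le1$. For any fixed relative accuracy, they have a net of size $O(m)\exp(O(\theta\ln(1/\theta))m)$.

For a small constant $\theta$, Lemma 1 holds on this net with probability $1-\exp(-cm)$. Since $D$ is Lipschitz, all such $e$ then satisfy
$$D((1+\sigma)e)^2-D(e)^2\ge(\sigma+3\sigma^2)\|e\|^2.$$
Also $D((1+\sigma)e)\le\|e-Gh(e)+\sigma e\|$. Expanding the square gives
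$$e\cdot Gh(e)\le(\tfrac12-\sigma)\|e\|^2.\tag{7}$$

*Small sign errors are sparse.* For a small absolute constant $c_1$, the probability that at least $\ell/2$ coordinates satisfy $\sqrt m|z_i|\le c_1\ell/m$ is at most $(6c_1)^{\ell/2}\le\exp(-\ell)$. Summing over $\ell\ge\ell_0$ shows that, with probability $1-C\exp(-\ell_0)$,
$$|S|\le\max\{\ell_0,\;Cm\|e_S\|^{2/3}\}\qquad\text{for all }S.\tag{8}$$
We may also assume $\min_i|z_i|\ge\exp(-m)$, which fails with exponentially small probability.

*The rest of the fit is spread out.* For a fixed nonempty proper subset $S$, decompose orthogonally
$$Gh(e_S)=\lambda e_S+\nu z_{S^c}+v^S.$$
Condition on $z$. Multiplying $G$ on the left by an orthogonal matrix that fixes $z_S$ and $z_{S^c}$ preserves the law of $G$ and leaves $h(e_S)$ unchanged. Hence $v^S$ is rotation invariant in a subspace of dimension $m-2$.

For $|S'|\le\ell$, the norm $\|(v^S)_{S'}\|$ is bounded by the length of the projection of $v^S$ onto a fixed subspace of that space, of dimension at most $\ell$. By (F1),
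$$\|(v^S)_{S'}\|^2\le C\tfrac\ell m\ln\tfrac{3m}\ell\,\|v^S\|^2\le C'(\ell/m)^{3/4}\|v^S\|^2\tag{9}$$
except with probability $(3m/\ell)^{-3\ell}$. Thus, with probability $1-C\exp(-\ell_0)$, (9) holds for all $\ell\ge\ell_0$ and all such $S,S'$ of size at most $\ell$.

*Conclusion.* If $S_t$ is empty, then $x^{t+1}=x^*$. Otherwise let $S=S_t$, and suppose that $\ell_0/m$ and $\|e^t\|$ are below small constants. By (8), inequality (7) applies to $e^t$, so
$$Gx^{t+1}=(1-2\lambda)z_S+(1+\nu)z_{S^c}+v^S,\qquad1-2\lambda\ge2\sigma.$$
Moreover $|\nu|\le2\|e^t\|/\|z_{S^c}\|\le1/2$. Every $i\in S_{t+1}$ therefore satisfies $|v^S_i|\ge2\sigma|z_i|$.

By (6), $\|e^{t+1}\|\le4\|e^t\|$, so (8) bounds both $|S_t|$ and $|S_{t+1}|$ in terms of $\|e^t\|$. Now (9) gives
$$\|e^{t+1}\|\le C\Delta_t\|Gh^{t+1}\|,\qquad\Delta_t=(\ell_0/m)^{3/8}+\|e^t\|^{1/4}.$$
Together with (6) and $\mathcal E$, this yields
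$$\|e^{t+1}\|\le C\Delta_t\|e^t\|,\qquad\|h^{t+2}\|\le C\Delta_t\|h^{t+1}\|.\tag{10}$$

For statement 1, take $\ell_0$ to be a small multiple of $m$ and take $\delta$ small. Induction gives $C\Delta_t\le\rho$ for all $t$, and (6) controls the first step.

For statement 2, take $\ell_0=\lceil\ln m\rceil$. Then
$$\|e^{t+1}\|\le C\big(m^{-1/3}+\|e^t\|^{1/4}\big)\|e^t\|,$$
so $\|e^t\|<m^{-3}$ after $O(\ln\ln m)$ steps. With probability at least $1-m^{-3/2}$, every $|z_i|$ exceeds $m^{-3}$, and then $S_t$ is empty. ∎

*Remark.* If $m\ge C'(d+\ln R)$ with $C'$ large, the first step also contracts, which recovers the full statement of [1]. Indeed, $\|e^0\|\le2\|(Gh^0)_{S_0}\|$. Let $\ell$ be a small multiple of $m$. By a union bound, every set of $\ell$ rows of $G$ has norm at most $C\sqrt{(d+\ln R+\ell\ln(3m/\ell))/m}$ on every $W_r$, and (8) gives $|S_0|\le\ell$.

The proof rested on the following lemma.

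**Lemma 1.** *Under (H), there are $\sigma\in(0,1/4)$ and $c>0$ such that, for large $m$ and every fixed $e\ne0$, with probability at least $1-\exp(-cm)$,*
$$D((1+\sigma)e)^2-D(e)^2\ge(\sigma+4\sigma^2)\|e\|^2.$$

### 4.2. Analysis of the Least-Squares Step

Dividing $e$ and all $b_r$ by $\|e\|$, we may assume $\|e\|=1$. All estimates in this subsection are uniform over the offsets $b_r\in W_r\cap V_r^\perp$ with $b_1=0$. For $\tau\in[1,2]$, write $h_r=h_r(\tau e)$, $q_r=q_r(\tau e)$, and
$$N_r=\|q_r\|^2,\qquad\mu_r=q_r\cdot e,\qquad T_r=\|h_r\|^2.$$

We compare two estimates. A union bound shows that a competitive subspace with $\mu\le1/2$ must have $N-\mu^2>aT/2$. Integration by parts shows that the selected subspace satisfies $N-\mu^2\le a\mu T$ on average, up to small errors. Together they rule out $\mu\le1/2$. The first estimate is the following.

**Lemma 2.** *Under (H), there are $\epsilon\in(0,1/6)$ and $c>0$ such that, for $\tau=1$ and large $m$, the following holds with probability at least $1-\exp(-cm)$. We have $N_1\le a+\epsilon/2$, and every $r$ with $N_r\le a+\epsilon$ and $\mu_r\le\frac12+\epsilon$ satisfies*
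$$\mu_r>0,\qquad N_r-\mu_r^2\ge(\tfrac a2+\epsilon)T_r.$$

The second estimate needs this published result.

**Positivity principle** [12, Theorem 1]. *On a Euclidean unit sphere, define*
$$Z(u)=v\sum_{p\ge1}2^{-p}x_p\sum_{i_1,\dots,i_p}g_{i_1\dots i_p}u_{i_1}\cdots u_{i_p},$$
*where the $x_p$ are uniform on $[0,1]$, the $g$'s are standard Gaussian, and all are independent. For a probability measure $\nu$ on the sphere, let $\nu_Z$ be the probability measure proportional to $\exp(Z)\,\nu$. For every $\zeta>0$ there is $v$, independent of $\nu$ and of the dimension, such that*
$$\mathbb E\,\nu_Z^{\otimes2}\{u\cdot u'\le-\zeta\}\le\zeta.$$

**Proof of Lemma 1.** Take $\epsilon$ from Lemma 2 and set $\sigma=\epsilon/10$. Fix $\gamma\ge8/\epsilon$ and $\zeta\in(0,1)$. Below, $C$ is independent of $\gamma$ and $\zeta$, while $O(\cdot)$ and $o(\cdot)$ may depend on them.

*Step 1: a Gibbs measure on the subspaces.* On $\mathcal E$, the selected $h$ has norm at most $4/\kappa$. We therefore discard all $r$ with $\|b_r\|>4/\kappa$. Define the cutoff
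$$\chi(G)=\big(1-\tfrac2\kappa\operatorname{dist}_F(G,\mathcal E)\big)_+,$$
where $\operatorname{dist}_F$ is Frobenius distance. On the support of $\chi$, the vectors $h_r,q_r$ and their derivatives in unit directions of $(G,\tau)$ are bounded by $C$.

Let
$$Z_r=Z\Big(\frac{(h_r,\zeta)}{\sqrt{T_r+\zeta^2}}\Big),\qquad\pi_r\propto\exp\big(-\tfrac{\gamma m}2N_r+Z_r\big),\qquad\sum_r\pi_r=1,$$
with $Z$ independent of $G$. Write $\langle\cdot\rangle$ for averages under $\pi$, with a prime marking a second independent index. The positivity principle, applied conditionally on $G$, bounds the negative part of the overlap:
$$\mathbb E\chi\langle(h\cdot h')_-\rangle\le C\zeta.\tag{11}$$

Define
$$f_r=N_re-\mu_rq_r,\qquad F_r=f_rh_r^{\mathsf T},$$
so that $f_r\cdot q_r=0$. The function $Z$ is almost surely smooth. Let $\Lambda$ be the largest absolute value among the $Z_r$, the $\partial_\tau Z_r$, and the derivatives of $Z_{r'}$ with respect to $G$ in the directions $F_r$.

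Given the $x_p$ and a matrix $G$ in the support of $\chi$, these are at most $3R^2$ centered Gaussians with variance $O(1)$. The conditional mean of $\Lambda$ is therefore $O(\sqrt m)$.

Apply Lemma 2 to the offsets $b_r/\tau$. On its event, the $\pi$-mass of $\{r:N_r>\tau^2(a+\epsilon)\}$ is at most $R\exp(-\gamma m\epsilon/4+2\Lambda)$. On $\mathcal E$, the inequality $\mu\le2/3$ implies $\|Gh\|\ge1/3$ and hence $T\ge\kappa^2/9$. Thus, outside a set of $\mathbb E\chi\langle\cdot\rangle$-measure $o(1)$, we have $\mu>0$ and
$$\mu\le\tfrac12+\tfrac\epsilon2\quad\Longrightarrow\quad\tau(N-\mu^2)-a\mu T\ge\epsilon\kappa^2/18.\tag{12}$$

*Step 2: $\mu$ concentrates under $\pi$.* We have $\partial_\tau N_r=2\mu_r$ and $0\le\partial_\tau\mu_r\le1$. Hence
$$\partial_\tau\langle\mu\rangle=-\gamma m\operatorname{Var}_\pi(\mu)+O(1+\Lambda).$$
Since $\langle\mu\rangle$ is bounded on the support of $\chi$,
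$$\int_1^2\mathbb E\chi\operatorname{Var}_\pi(\mu)\,d\tau=o(1).\tag{13}$$

*Step 3: integration by parts.* Fix $r$ and drop the index. Put $\Sigma=U(U^{\mathsf T}G^{\mathsf T}GU)^{-1}U^{\mathsf T}$, so that $P=G\Sigma G^{\mathsf T}$ is a projection of rank $d$. Differentiating the normal equations $U^{\mathsf T}G^{\mathsf T}q=0$ in a matrix direction $H$ gives
$$\dot h=\Sigma(H^{\mathsf T}q-G^{\mathsf T}Hh),\qquad\dot q=-(I-P)Hh-G\Sigma H^{\mathsf T}q,\qquad\dot N=-2q^{\mathsf T}Hh.$$
Consider the divergence of $F=(Ne-\mu q)h^{\mathsf T}$ with respect to $G$.

- Derivatives of $h$ contribute $(f\cdot q)\operatorname{tr}\Sigma-h^{\mathsf T}\Sigma G^{\mathsf T}f=O(1)$.
- Derivatives of the scalars $N$ and $\mu$ contribute $O(1)$.
- Derivatives of $q$ contribute $\mu T\operatorname{tr}(I-P)$.

Therefore
$$\operatorname{div}F=(m-d)\mu T+O(1),\qquad\operatorname{tr}(F^{\mathsf T}G)=f\cdot(\tau e-q)=\tau(N-\mu^2).$$
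Using $f_r\cdot q_r=0$ again, the derivative of $\ln\pi_r$ in the direction $F_r$ is
$$-\gamma m\sum_{r'}\pi_{r'}(f_r\cdot q_{r'})(h_r\cdot h_{r'})+O(\Lambda).$$

Choose a smooth $\phi:\mathbb R\to[0,1]$ that equals $1$ up to $\frac12+\frac\epsilon4$ and vanishes from $\frac12+\frac\epsilon2$ on. Given $Z$, the field $\mathcal F=\chi\sum_r\phi(\mu_r)\pi_rF_r$ is bounded and Lipschitz. The Gaussian identity $\mathbb E\operatorname{tr}(\mathcal F^{\mathsf T}G)=m^{-1}\mathbb E\operatorname{div}\mathcal F$ gives
$$\mathbb E\chi\big\langle\phi(\mu)\,[\tau(N-\mu^2)-a\mu T]\big\rangle=-\gamma\,\mathbb E\chi\big\langle\phi(\mu)\,(N\mu'-\mu\,q\cdot q')\,(h\cdot h')\big\rangle+o(1).\tag{14}$$
The derivatives of $\chi$ and $\phi(\mu_r)$ contribute $O(1/m)$ here, and those of the $Z_r$ contribute $O(m^{-1/2})$.

Integrate (14) over $\tau\in[1,1+\sigma]$. By (13), we may replace $\mu$ and $\mu'$ on the right by $\bar\mu=\langle\mu\rangle$, at a cost $o(1)$. After symmetrizing in the two indices, the Gibbs average on the right becomes
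$$\tfrac12\,\phi(\bar\mu)\,\bar\mu\,\big\langle\|q-q'\|^2\,(h\cdot h')\big\rangle.$$
Step 1 shows that $\mathbb E\chi\bar\mu_-=o(1)$. By (11), the integrated right side of (14) is therefore at most $C\gamma\zeta+o(1)$. Applying (12) on the left, we obtain
$$\int_1^{1+\sigma}\mathbb E\chi\langle\phi(\mu)\rangle\,d\tau\le C\gamma\zeta+o(1).\tag{15}$$

*Step 4: return to the minimum.* Define
$$\Psi(\tau)=-\frac2{\gamma m}\ln\sum_r\exp\big(-\tfrac{\gamma m}2N_r+Z_r\big).$$
Since $\ln R\le m$, we have
$$|\Psi-\min_rN_r|\le2/\gamma+O(\Lambda/m),\qquad\Psi'=2\langle\mu\rangle+O(\Lambda/m).$$
On the support of $\chi$, $\mu\ge\frac12+\frac\epsilon4-C\phi(\mu)$. Thus (15) implies
$$\mathbb E\chi\Big[\min_rN_r(1+\sigma)-\min_rN_r(1)\Big]\ge\sigma(1+\tfrac\epsilon2)-C\gamma\zeta-4/\gamma-o(1).$$
The left side depends on neither $\gamma$ nor $\zeta$. Let $m\to\infty$, then $\zeta\to0$, then $\gamma\to\infty$. The lower limit of the left side is at least $\sigma+5\sigma^2$.

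Finally, let $\widetilde D(\tau)$ be the minimum of $\|\tau e-Gh\|$ over $h\in\bigcup_r(b_r+V_r)$ with $\|h\|\le4/\kappa$. It lies in $[0,2]$ and is $4/\kappa$-Lipschitz in $G$. On $\mathcal E$, $\widetilde D(\tau)^2=D(\tau e)^2=\min_rN_r(\tau)$.

So $\widetilde D(1+\sigma)^2-\widetilde D(1)^2$ is a $C$-Lipschitz function of $G$ with mean at least $\sigma+5\sigma^2-o(1)$. Gaussian concentration completes the proof. ∎

**Proof of Lemma 2.** The bound on $N_1$ follows from (F1). Fix $r$ and drop the index. By (H) and a union bound, it suffices to show that a violation on $\mathcal E$ has probability at most
$$\exp\big(-\tfrac m2(B(\alpha)-o_\epsilon(1))+o(m)\big),\tag{16}$$
where $o_\epsilon(1)\to0$ as $\epsilon\to0$.

*The case $\mu\le0$.* The squared cosine between $e$ and $Gh\in GW_r$ is
$$\frac{(1-\mu)^2}{(1-\mu)^2+N-\mu^2}\ge\frac1{2+\epsilon}.$$
Thus (F1) gives (16), provided $B(\alpha)\le K(\alpha,\frac12)$. To check this, use $\alpha\ln(as^2/\alpha)\le as^2-\alpha$. It shows that the expression in (3) is at most $K(\alpha,\frac12)-(a-\frac12)(1-s)^2$.

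*The remaining case.* Put $Y=(N-\mu^2)/T$. We have $1/3\le\|Gh\|\le3$, so a violation on $\mathcal E$ implies, for a constant $L$,
$$N\le a+\epsilon,\qquad\mu\le\tfrac12+\epsilon,\qquad Y\le\tfrac a2+\epsilon,\qquad1/L\le T\le L.\tag{17}$$
Write $X=GU$, $\eta=\|b\|$, $Gb=\eta g$ and $h=b+U\xi$. Here $g\sim\mathcal N(0,I/m)$ is independent of $X$, and
$$q=e-\eta g-X\xi,\qquad X^{\mathsf T}q=0,\qquad T=\eta^2+\|\xi\|^2.$$

We may assume $\eta\ge1/m$. Indeed, raising a smaller $\eta$ to $1/m$ changes $(N,\mu,T)$ by $O(1/m)$ on $\mathcal E$, and we absorb this by doubling $\epsilon$ and $L$. If $\eta=0$, use an auxiliary $g$ and require $\|g\|\le2$, which costs at most a factor of two in probability.

We now compute the density of $(\xi,q)$. Given $X$, the map $g\mapsto(\xi,q)$ is an affine bijection onto $\mathbb R^d\times\operatorname{range}(X)^\perp$, with $dg=\eta^{-m}\det(X^{\mathsf T}X)^{1/2}d\xi\,dq$. The coarea formula for the constraint $X^{\mathsf T}q=0$ gives
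$$\det(X^{\mathsf T}X)^{-1/2}\,dq|_{X^\perp}\,dX=\|q\|^{-d}\,dX|_{q^\perp}\,dq.$$
Hence $(\xi,q)$ has the density
$$\Big(\frac m{2\pi N}\Big)^{d/2}\,\mathbb E'\Big[\det(X^{\mathsf T}X)\,\eta^{-m}\varphi\Big(\frac{e-q-X\xi}\eta\Big)\Big]$$
on $\mathbb R^d\times\mathbb R^m$. Here $\varphi$ is the density of $g$, and under $\mathbb E'$ the columns of $X$ are independent $\mathcal N(0,I/m)$ vectors in $q^\perp$.

Rotate $\mathbb R^d$ so that $X\xi=\|\xi\|X_1$. By Gram–Schmidt, averaging over the other columns replaces the determinant by $\Pi\|X_1\|^2$, where
$$\Pi=\prod_{j=2}^d(1-j/m)=\exp\big(-m(a\ln a+\alpha)+o(m)\big).$$
The vector $\eta g+\|\xi\|X_1$ has variance $\eta^2/m$ along $q$ and $T/m$ in each orthogonal direction. The corresponding components of $e-q$ have squared lengths $(N-\mu)^2/N$ and $(N-\mu^2)/N$. Given $\eta g+\|\xi\|X_1=e-q$, the mean of $\|X_1\|^2$ is at most $1+1/T$. On (17), the density is therefore at most
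$$C\,\Pi\Big(\frac m{2\pi}\Big)^{\frac{m+d}2}N^{-\frac d2}\,\eta^{-1}\,T^{-\frac{m-1}2}\exp\Big(-\frac m{2N}\Big[\frac{(N-\mu)^2}{\eta^2}+Y\Big]\Big).$$

Let $s$ be the root in (4), and put $\omega=2sY$. The inequality $(N-\mu)^2/\eta^2\ge2\omega(N-\mu)-\omega^2(T-\|\xi\|^2)$ gives
$$\frac1N\Big[\frac{(N-\mu)^2}{\eta^2}+Y\Big]\ge\frac{\omega^2\|\xi\|^2}N+QY,\qquad Q=4s(1-s)+\frac{(1-2s\mu)^2}N.$$

Pass to the three coordinates $\mu$, $\|q-\mu e\|=\sqrt{YT}$ and $\|\xi\|$, which range over a bounded set. This multiplies the density by $|\mathbb S^{m-2}|(YT)^{(m-2)/2}\,|\mathbb S^{d-1}|\|\xi\|^{d-1}$. Since the density of a $\chi_d$ variable is at most one,
$$\Big(\frac m{2\pi}\Big)^{d/2}|\mathbb S^{d-1}|\,\|\xi\|^{d-1}\exp\Big(-\frac{m\omega^2\|\xi\|^2}{2N}\Big)\le\sqrt m\,\Big(\frac{\sqrt N}\omega\Big)^{d-1}.$$
Also $(m/2\pi)^{m/2}|\mathbb S^{m-2}|=\exp(m/2+o(m))$, $\eta^{-1}\le m$ and $N\ge YT$. So the density of the three coordinates is at most
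$$\exp\Big(\frac m2\Big[k-2a\ln a-2\alpha\ln(2s)+\frac{m-1-2d}m\ln Y-QY\Big]+o(m)\Big).$$

By (4) and (17), $Q\ge k(1+s)/a-o_\epsilon(1)$. The coefficient of $\ln Y$ tends to $k>0$. The function $k\ln Y-k(1+s)Y/a$ increases on $(0,a/2]$, because $s\le1$. Up to $o_\epsilon(1)+o(1)$, the bracket is thus at most
$$k-2a\ln a-2\alpha\ln(2s)+k\ln\frac a2-\frac{k(1+s)}2=-B(\alpha).$$
This proves (16). ∎

### 4.3. Spurious Fixed Points

The next result shows that the two constants cannot be lowered. It concerns iteration (2), and is not a lower bound for other algorithms.

**Theorem 2.** *Let $m\to\infty$, $n/m\to\infty$ and $d/m\to\alpha$. Assume either*

1. *$\alpha<1/2$ and $\liminf2\ln R/m>B_+(\alpha)$, or*
2. *$1/2<\alpha<1$.*

*Then there are a union $\mathcal M\subset\mathbb R^n$ of at most $R$ subspaces of dimension $d$ and a unit vector $x^*\in\mathcal M$ with the following property. With probability tending to one, iteration (2) has a fixed point $\hat x\in\mathcal M$ with*
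$$c(\ln m)^{-2}\le\operatorname{dist}(\hat x,x^*)\le C(\ln m)^{-2}.$$

**Proof.** We choose $\mathcal M$ at random, independently of $A$. Averaging then gives a deterministic choice. All estimates below hold with probability tending to one.

*Step 1: the model.* Put $\tau=(\ln m)^{-2}$. Fix a unit vector $x^*$, and draw independent $u_{r,j}\sim\mathcal N(0,I/(n-1))$ in its orthogonal complement. For $r\le R'$, let
$$V_r=\operatorname{span}(x^*+\tau\eta_ru_{r,1},\;u_{r,2},\dots,u_{r,d}),$$
where $\eta_1=0$ and $\eta_r=\eta$ for $r\ge2$. We choose $\eta$ and $R'\le R$ in Step 2.

Conditioning on $G$ shows that $Gu_{r,j}=Mg_{r,j}$, where
$$M^2=\tfrac m{n-1}(GG^{\mathsf T}-zz^{\mathsf T})$$
and the $g_{r,j}$ are independent $\mathcal N(0,I/m)$ vectors, independent of $G$. Since $n/m\to\infty$, we have $\|M-I\|=o(1)$.

Let $J=\{i:\sqrt m|z_i|\le(\ln m)^{-7/5}\}$. Then $\|z_J\|^2=O((\ln m)^{-21/5})=o(\tau^2)$. Since $\max_i|z_i|=o(\tau)$, we can choose $S_0\subset J^c$, as a function of $z$, with $\|e_{S_0}\|=(1+o(1))\tau$.

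Call $S$ *admissible* if $S_0\subset S\subset S_0\cup J$. Because $e_{S_0}\cdot z=O(\tau^2)$, there is a unit vector $e\perp z$, determined by $z$, such that $e_S/\tau=e+o(1)$ for all admissible $S$.

Let $P_r$ be the projection onto $\operatorname{span}(z,g_{r,2},\dots,g_{r,d})$. By (F2), it is within $o(1)$ of the projection onto $GV_r$. Uniformly in $r$ and in admissible $S$,
$$q_r(e_S)/\tau=(I-P_r)(e-\eta_rg_{r,1})+o(1).\tag{18}$$
Let $N_r$ be the squared norm of the main term, and let $\mu_r$ be its inner product with $e$. By (F1), $N_1=\mu_1\to a$.

*Step 2: the selected subspace has $\mu\le\frac12-c$.* In case 2, take $R'=1$. The claim then follows from $a<1/2$.

In case 1, let $p_r=\|(I-P_r)e\|^2$. Let $\zeta_r$ be the coordinate of $g_{r,1}$ along $(I-P_r)e$, and let $\psi_r=\|(I-P_r)g_{r,1}\|^2-\zeta_r^2$. For $r\ge2$,
$$N_r=(\sqrt{p_r}-\eta\zeta_r)^2+\eta^2\psi_r,\qquad\mu_r=\sqrt{p_r}\,(\sqrt{p_r}-\eta\zeta_r).$$
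The triples $(p_r,\zeta_r,\psi_r)$ are independent. Their components are also independent, with laws $\operatorname{Beta}(\frac{m-d}2,\frac{d-1}2)$, $\mathcal N(0,1/m)$ and $\chi^2_{m-d-1}/m$. If $d=1$, then $p_r=1$.

The explicit densities give large-deviation bounds at speed $m/2$, with rate
$$I(p,\zeta,\psi)=K(a,p)+\zeta^2+\psi-a-a\ln(\psi/a).$$
When $\alpha=0$, we need the lower bound only at the typical value $p=1$.

For $\gamma>0$, put $\beta=1/(1+\gamma\eta^2)$. The function $I+\gamma N$ has a unique minimizer $\omega_\gamma$. At this point $\psi=a\beta$ and $\eta\zeta=(1-\beta)\sqrt p$, while $p$ minimizes $K(a,p)+\gamma\beta p$. Consequently,
$$\mu=\beta p,\qquad N=\beta^2p+a\eta^2\beta.$$

Choose
$$\eta^2=\frac{k(1+2k)}{2a},\qquad\gamma_0=\frac{2k}{1+2k}.$$
At $\gamma=\gamma_0$, substitution gives $\beta=a/(a+k^2)$ and $p=(a+k^2)/(2a)$. It follows that
$$\mu=\tfrac12,\qquad N=a,\qquad I=B_+(\alpha).$$
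As $\gamma$ increases, $\beta$ strictly decreases and $\gamma\beta$ increases, so $p$ does not increase. Fix $\gamma$ slightly above $\gamma_0$. Then $\omega=\omega_\gamma$ satisfies
$$\mu(\omega)<\tfrac12,\qquad N(\omega)<a,\qquad I(\omega)<\liminf2\ln R/m.$$

Take $R'=\lceil\exp(\frac m2(I(\omega)+\epsilon))\rceil$, with $\epsilon>0$ small. By independence, any fixed neighborhood of $\omega$ contains one of the triples with $r\ge2$. By a union bound, all triples have $I\le I(\omega)+2\epsilon$.

By (18), the index selected for any admissible $S$ therefore has $N\le N(\omega)+\epsilon<a$. In particular, it is not $1$. Its triple is within $(2+\gamma)\epsilon$ of minimizing $I+\gamma N$. This function has compact level sets and a unique minimizer, so for small $\epsilon$ the triple has $\mu\le\frac12-c$.

*Step 3: the fixed point.* Choose the admissible $S$ that minimizes $D(e_S)$, breaking ties in a fixed order. Put $\hat x=x^*+h(e_S)$, $w=Gh(e_S)$ and $S_1=(S_0\cup J)^c$. Decompose orthogonally
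$$w_{J^c}=\lambda e_{S_0}+\nu z_{S_1}+v.$$
Step 2 gives $\lambda=1-\mu+o(1)\ge\frac12+\frac c2$. Hence $\tau/3\le\|w\|\le3\tau$ and $\nu=o(1)$. By (F2), $\operatorname{dist}(\hat x,x^*)$ is of order $\tau$.

Condition on $z$ and $\mathcal M$. An orthogonal map that fixes $z_{S_0}$, $z_{S_1}$ and each coordinate in $J$ also fixes every admissible $e_S$. Applying it to $G$ preserves the law of $G$ and leaves $S$ and $\hat x$ unchanged. Thus $v$ is rotation invariant in a subspace of dimension $(1-o(1))m$, and
$$\|v\|_\infty\le C\tau\sqrt{\ln m/m}=o\Big(\min_{i\notin J}|z_i|\Big).$$
On $J^c$ we have $G\hat x=(1-2\lambda)z_{S_0}+(1+\nu)z_{S_1}+v$. Its signs are therefore incorrect on all of $S_0$ and correct on all of $S_1$.

Now let $j\in J$. If $(G\hat x)_j$ and $(z+e_S)_j$ had opposite signs, changing the membership of $j$ in $S$ would reduce $D$. If $(G\hat x)_j=0$, minimality would make $\hat x$ the least-squares solution in its subspace $V_r$ for both targets. Row $j$ of $GU_r$ would then vanish, which has probability zero.

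The set of incorrect signs of $\hat x$ is thus exactly $S$, and (2) returns $\hat x$. ∎

## 5. Numerical Results

The table evaluates the formulas of Section 4; no simulation is involved. Local convergence holds for every model when $2\ln R/m$ is below the first row. It fails for some model when $2\ln R/m$ is above the second.

| $\alpha=d/m$ | 0 | 0.05 | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 |
|---|---|---|---|---|---|---|---|
| $B(\alpha)$ | 0.360 | 0.286 | 0.226 | 0.130 | 0.061 | 0.017 | 0 |
| $B_+(\alpha)$ | 0.360 | 0.301 | 0.246 | 0.149 | 0.071 | 0.019 | 0 |

At each tabulated point of $B_+$, increasing $m$ by 7% with $d$ and $R$ fixed moves the instance into the region covered by Theorem 1.

The two exact thresholds follow from the endpoints. The equality $B(0)=B_+(0)=\ln2-1/3$ gives $c_*=5.5584\ldots$ for $d=o(m)$. Positivity of $B$ on $[0,1/2)$ and case 2 of Theorem 2 give the threshold $2d$ for $\ln R=o(m)$.

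For the linear sufficient condition, take $s=1/3$ in (3) and use $\ln(1-\alpha)\ge5\alpha\ln(4/5)$ on $[0,1/5]$. This gives
$$B(\alpha)\ge\ln2-\tfrac13+\ln(1-\alpha)-\alpha\big(2\ln3-\tfrac{14}9\big)\ge0.3598-1.758\,\alpha.$$
If $m\ge5d+5.56\ln R$, then $\alpha\le1/5$ and $2\ln R/m\le0.35972-1.798\,\alpha$. So (5) holds with an absolute constant $\varepsilon>0$.
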